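# Threshold Policies Are Optimal at Every Horizon under Capacity and Selection-Rate Fairness Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

When decisions change people's scores, a far-sighted decision-maker might pass over a strong candidate to develop a weaker one. We show that, within a group, this never pays once the number of selections in each round is fixed. We work in the standard repeated selection model: the population is a continuum, rejection leaves a score unchanged, and a higher score gives higher utility and a stochastically higher next score. Selecting from the top down then maximizes the cumulative number of selections above every score level, in all rounds simultaneously. Hence group-wise thresholds are optimal at every horizon under capacity, demographic parity, quota and solvency constraints. With fixed quotas, the myopic policy is exactly optimal.

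For the mean-gap fairness of Jabbari and Wang, and under their payoff assumption, thresholds are optimal among non-degrading policies when score changes are counted before clipping. The same holds for clipped scores in a model with unit upward steps, an absorbing ceiling and no capacity. We also bound the price of parity uniformly in the horizon, for common dynamics and nonnegative utility. Finally, we give conditions under which every optimal policy drives all rejected individuals to the lowest score.

## 1 Introduction

Lending, hiring and admission decisions alter the population on which later decisions are made. Liu et al. [13] captured this with a model in which a selected individual's score rises after a success and falls after a failure. Their analysis covers one round, and it rests on the fact that the best way to select a given fraction of a group is a threshold.

Jabbari and Wang [12] studied the same model over many rounds. They argued that investing in currently unprofitable candidates can reconcile fairness with utility, an effect they call the *patience premium*. Their multi-step theorems analyze two particular policies. The form of the optimal fair policy remained open, as did the effect of resource constraints.

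Both questions appear hard. Replacing a selected candidate by a better one changes all future applicant pools, so the one-round exchange argument does not apply. With limited seats, the problem is a finite-horizon bandit with many plays per round, where ranking rules are not optimal in general.

**Results and Contributions.** Our main result is a dominance theorem (Theorem 1). It assumes a continuum population, monotone score dynamics, and that rejection does not change a score. Given the selection rate of each round, the policy that always takes the highest scores is best for every increasing utility and every horizon at once. Monotonicity of the dynamics is necessary for this. We build the following on it.

- **Optimal fair policies.** Group-wise thresholds are optimal under any constraints on selection rates, together with floors on cumulative benefits (Theorem 2). For the fairness notion and payoff assumption of [12], we characterize optimal policies when score changes are counted before clipping (Theorem 3). Theorem 4 treats an absorbing ceiling with unit upward steps and no capacity.
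- **No patience premium when seats are scarce.** With fixed quotas the myopic policy is optimal (Corollary 1). With a constant capacity that may be left unfilled, the optimal policy for a pool is explicit, and it invests only with spare seats (Theorem 5).
- **Price and impact of parity.** For common dynamics and nonnegative utility, the price of demographic parity has a bound that depends only on the initial distributions. For two stochastically ordered groups it is tight at every horizon (Theorem 6).
- **Where patience leads.** Suppose scores are bounded, success probabilities are strictly increasing and below one, and a fraction $\beta$ is selected in each round. For long horizons, *every* optimal policy leaves at least a $1-\beta$ fraction at the lowest score (Theorem 7).

Section 5 gives versions for finite populations and for multi-dimensional features.

## 2 Related Work

**Thresholds and Delayed Impact.** One-round optimality of group-wise thresholds is classical [5, 13], and Bachmat and Livni Navon [2] study one-round fairness with limited resources. Dynamic analyses typically iterate a threshold or myopic rule and examine its equilibria [20, 23]. Our results say when such rules are also optimal for a far-sighted decision-maker. Work on general Markov models computes fair policies by optimization [16, 18], or shows that meritocratic constraints can be costly [11].

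**Allocating Scarce Opportunities.** Favoring the worse-off can be optimal in the models of Heidari and Kleinberg [10] and Wu et al. [21]. There, an individual's state changes even without selection, because talent is redrawn or welfare decays. Our results show that improvement through selection does not by itself have this effect.

**Bandits and Myopic Optimality.** The Gittins index solves discounted bandits with one play per round [9], but generally not with several [15]. Myopic policies are known to be optimal for two-type arms with one play and geometric discounting [3], and for certain two-state restless arms with several plays [1]. For general finite-horizon problems, policies derived from Whittle's relaxation [19] are asymptotically optimal [4, 22]. Theorem 1 solves that relaxation explicitly for every monotone rested chain.

**Techniques.** Stochastic monotonicity goes back to Daley [7]. Describing a policy by its cumulative activity at each state is the idea behind exit frequencies [14] and sandpile odometers [8]. Our finite-population proof uses running minima, as in Weber's prevailing charges [17], and the Crandall–Tartar link between order preservation and $\ell_1$ contraction [6].

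## 3 Multi-step Setting

### 3.1 Model and Notation

Scores lie in an interval $X$ of integers, bounded or not. All measures on $X$ are nonnegative and finitely supported. For a measure $\nu$ we write

$$|\nu|=\sum_x\nu(x),\qquad \nu\cdot f=\sum_x\nu(x)f(x),\qquad \nu[\theta]=\sum_{x\ge\theta}\nu(x).$$

We write $\nu\preceq\nu'$ if $\nu[\theta]\le\nu'[\theta]$ for every integer $\theta$, and $f^+=\max(f,0)$ for a function $f$.

There are finitely many groups. Group $g$ has population share $w_g$, initial score distribution $D_{g,1}$, utility $u_g$ and transition kernel $P_g$. Selecting an individual with score $x$ earns expected utility $u_g(x)$, and her next score is drawn from $P_g(x,\cdot)$. Rejecting her earns nothing and leaves her score unchanged. A *pool* is one group, or a union of groups with the same $P$ and $u$. We drop the index $g$ when discussing one pool.

In round $t=1,\dots,T$, a policy selects a measure $a_t$ with $0\le a_t\le D_t$. Then

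$$D_{t+1}=D_t-a_t+a_tP. \tag{1}$$

Randomized and history-dependent rules induce such a sequence by taking expectations, so they are included. The *rate* in round $t$ is $|a_t|$, and the *cumulative selection* is $z_t=a_1+\dots+a_t$. The decision-maker maximizes $\sum_g w_g\,z_{g,T}\cdot u_g$.

Where stated, we also allow *turnover*. Each individual stays with probability $\sigma$ and is otherwise replaced from a given distribution $N_{t+1}$, so that

$$D_{t+1}=\sigma(D_t-a_t+a_tP)+(1-\sigma)N_{t+1}.$$

The following assumption is in force throughout.

**Assumption 1.** In each group, $u$ is nondecreasing, and $P(x,\cdot)\preceq P(y,\cdot)$ whenever $x\le y$.

The *lending model* of [12, 13] is a special case. A selected individual succeeds with a nondecreasing probability $p(x)$. Success pays $U^+\ge0$ and adds an integer $C^+\ge0$ to her score. Failure pays $U^-<0$ and adds an integer $C^-<0$. The new score is clipped to $X$. The expected utility and the expected score change before clipping are

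$$u=pU^++(1-p)U^-,\qquad \Delta=pC^++(1-p)C^-.$$

To verify Assumption 1, let success occur when a uniform variable $\xi$ is at most $p(x)$. For each $\xi$, the new score is nondecreasing in $x$.

**Assumption 2** ([12, 13]). Each group follows a lending model with $U^+/U^-\ge C^+/C^-$.

| Assumption | Meaning | Used in |
|---|---|---|
| 1 | Higher scores are better now and after a selection. | All results |
| 2 | A profitable selection has $\Delta\ge0$. | Theorems 3 and 4 |

### 3.2 Fairness Definitions

**Definition 1.** A *rate-based specification* consists of an arbitrary set of allowed rate arrays $(|a_{g,t}|)_{g,t}$ and any collection of floors

$$\sum_g z_{g,t}\cdot f_g\ge c,$$

where each $f_g$ is nondecreasing.

The rate sets express capacities, quotas and demographic parity, exact or approximate, per round or cumulative. The floors express a minimum number of successes for a group, or a limit on the decision-maker's accumulated loss in every round.

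**Definition 2** (after [12]). In the lending model, let $\mu_g$ be the initial mean score of group $g$. Its *true final mean* is the mean of $D_{g,T+1}$. Its *credited final mean* is $\mu_g+z_{g,T}\cdot\Delta_g$. A policy is *$\alpha$-fair* for either notion if those means differ by at most $\alpha$ between groups.

The credited mean iterates the one-step formula of [12]. The two means agree when no update is clipped. Following [12], a policy is *non-degrading* if it never selects a score with $\Delta(x)<0$.

### 3.3 Characterization of the Optimal Policies

> **The top-down policy with rates $\beta_1,\dots,\beta_T\in[0,1]$.** In round $t$, select the highest-scoring mass $\beta_t$ of the pool. That is, $a_t[\theta]=\min\{\beta_t,D_t[\theta]\}$ for all $\theta$.

Top-down policies are exactly the threshold policies that may randomize at the threshold. Given the rates, they require no knowledge of $P$, $u$ or $T$. The *bottom-up* policy is defined by reversing the order of the scores.

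**Theorem 1 (Dominance).** *Consider a pool, with or without turnover. Let $z^*_t$ be the cumulative selection of the top-down policy with rates $\beta_t$. Every policy with $|a_t|\le\beta_t$ in all rounds satisfies*

$$z_t\preceq z^*_t\qquad\text{for every }t.$$

*Conversely, if $P$ violates Assumption 1, this fails for some initial distribution and rates with $T=2$.*

**Technical Overview.** Top-down selection need not leave a better population behind. Theorem 7 shows that it can leave the worst one. We therefore track cumulative selections instead of populations.

Without turnover, only two things limit the number of selections at or above a level $\theta$. One is the number of seats. The other is supply: a selected individual either started at her score or was moved there by an earlier selection. So

$$z_t[\theta]\le\min\big\{z_{t-1}[\theta]+\beta_t,\;\; D_1[\theta]+(z_{t-1}P)[\theta]\big\}. \tag{2}$$

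Top-down selection attains this bound at all levels at once, and the right side is monotone in $z_{t-1}$. Full proofs for this section are in Appendix A.

**Theorem 2 (Rate-based fairness).** *Fix a rate-based specification, with or without turnover. Take any feasible policy and replace it, in each group, by the top-down policy with the same rates. The result is feasible and earns at least as much. This remains true if round $t$ is weighted by $\gamma_t$, for any $\gamma_1\ge\dots\ge\gamma_T\ge0$.*

The groups may have different dynamics and utilities. The only decision left is how many seats each group gets in each round.

A bound on the mean gap is two-sided, so a larger gain for one group may violate it. Thresholds still suffice for every group whose mean does not fall.

**Theorem 3 (Credited means).** *Suppose Assumption 2 holds. For every policy there is another with the same credited final means, at least the same utility, and no larger rate in any group or round, which is*

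- *top-down in every group whose credited mean does not fall, and*
- *bottom-up in every other group.*

*If the original policy is non-degrading, the new one is non-degrading and top-down in all groups.*

Hence, under any upper bounds on capacity, some optimal non-degrading $\alpha$-fair policy uses group-wise thresholds, whenever that problem is feasible.

**Remark 1.** The bottom-up case occurs even for $T=1$. Take $X=\mathbb Z$, $U^\pm=C^\pm=\pm1$, $p(x)=\mathbf 1\{x\ge2\}$, equal shares and $\alpha=1/4$. Group $A$ is split evenly between scores 1 and 6, and group $B$ is at score 2. Selecting all of $B$ and the lower half of $A$ equalizes the means and earns $1/4$. No threshold lowers the mean of $A$, so thresholds leave a gap of at least $1/2$. The one-step threshold theorem [12, Theorem 1] therefore needs a restriction such as non-degradation.

The multi-step analysis of [12] uses true means and a score ceiling. The next result covers that setting for unit upward steps.

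**Theorem 4 (True means with a ceiling).** *Suppose Assumption 2 holds and $X=\{0,\dots,M\}$. In each group, let $C^+=1$, $p(M)=1$, and $\Delta(x)<0$ for all $x<|C^-|$. Impose no constraint on rates. For every non-degrading policy there is a non-degrading group-wise threshold policy with the same true final means and at least the same utility.*

**Remark 2.** Theorem 4 fails with a capacity. Take $M=2$, $U^\pm=C^\pm=\pm1$, $p(x)=\mathbf 1\{x\ge1\}$, equal shares and total capacity $1/4$. Place $A$ at score 2 and split $B$ evenly between scores 1 and 2. Selecting the lower half of $B$ closes the gap, but no threshold policy ever reaches that half.

## 4 Capacity-Constrained Setting

We now ask what a patient decision-maker does with limited seats. Proofs are in Appendix B.

### 4.1 The Value of Patience

At a given rate, top-down selection maximizes the current round's utility, so it is the myopic choice.

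**Corollary 1 (No patience premium).** *Suppose each pool must select exactly a prescribed rate in each round. Then the myopic top-down policy is optimal for every horizon and all nonincreasing nonnegative weights $\gamma_t$, with or without turnover. It stays optimal when the rates are only upper bounds, provided it selects only scores with $u\ge0$.*

This covers demographic parity with a filled capacity, where each group is a pool. It also covers a decision-maker with no fairness constraint whose groups share $P$ and $u$.

Next suppose that profitable candidates may run out and seats may be left empty. Define

$$r_0=u,\qquad r_{s+1}=\min(r_s,0)+P(r_s^+),\qquad E_s=\{x:r_s(x)\ge0\}.$$

The set $E_s$ is what a decision-maker with unlimited capacity accepts when $s$ further rounds remain.

**Theorem 5.** *Suppose a pool may select at most $\beta\in(0,1)$ in each round. The sets $E_0\subseteq E_1\subseteq\cdots$ are upward closed. It is optimal to select from $E_{T-t}$ in round $t$, from the top down, until either that set or the capacity is exhausted.*

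Thus patience only lowers the bar for spare seats. This optimal policy never turns away a profitable applicant to make an investment.

### 4.2 Price of Fairness

Let all groups share $P$ and $u$, and prescribe a total rate $\beta_t$ for each round. Let $\mathrm{OPT}$ be the optimal utility, and let $\mathrm{FairOPT}$ be the optimum when every group must have rate $\beta_t$. When $\mathrm{OPT}>0$, the price of fairness is $\mathrm{PoF}=1-\mathrm{FairOPT}/\mathrm{OPT}$. By Corollary 1, both optima are computed by running (2) with equality.

Put $D=\sum_gw_gD_{g,1}$ and

$$\kappa_g=\min_{\theta:\,D[\theta]>0}\frac{D_{g,1}[\theta]}{D[\theta]}.$$

This measures the worst initial under-representation of group $g$ above a cutoff.

**Theorem 6.** *If $u\ge0$, then for every horizon and all rates,*

$$\mathrm{PoF}\le\sum_gw_g(1-\kappa_g).$$

*For two groups with $D_{B,1}\preceq D_{A,1}$, the bound equals $w_B(1-\kappa_B)$. For every such pair and every $T$, this is the supremum of $\mathrm{PoF}$ over constant capacities and lending models with $u\ge0$.*

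For ordered groups, a longer horizon therefore neither raises nor lowers the worst-case price. We can also determine the direction of parity's effect on the disadvantaged group's opportunities.

**Proposition 1.** *Let two groups share $P$ and $u$, with $D_{B,1}\preceq D_{A,1}$ and a constant total rate $\beta$. Compare the group-blind top-down policy with the top-down parity policy. For every $t$,*

$$z^{\rm blind}_{B,t}\preceq z^{\rm parity}_{B,t}.$$

In the lending model, parity thus gives $B$ at least as many cumulative successes by every round. It may also bring more failures, so this does not imply a higher mean score.

### 4.3 The Long-Run Population

Consider a pool in the lending model on $\{0,\dots,M\}$, with $p$ strictly increasing and $p(M)<1$. Score 0 is reachable from every score, so $P$ has a unique stationary distribution $\varpi$. Let $H(x)$ be the expected number of selections needed to reach 0 from $x$.

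**Theorem 7.** *Suppose this pool must select exactly $\beta\in(0,1)$ in each round.*

1. *If $T\ge(D_1\cdot H)/\beta$, every optimal policy ends with $D_{T+1}(0)\ge1-\beta$.*
2. *As $T\to\infty$, the optimal final distribution tends to $(1-\beta)\delta_0+\beta\varpi$. This is the smallest steady state of (1) with rate $\beta$, in the order $\preceq$.*
3. *The lottery $a_t=\beta D_t$ has $D_t\to\varpi$. Its total utility is within a constant, independent of $T$, of the optimum.*

The optimal decision-maker keeps individuals while they do well and drops them after bad luck, which freezes their scores. It accepts the worst steady state in exchange for a bounded total gain. Under parity, groups with common dynamics reach the same limit, so their gap vanishes with a $1-\beta$ fraction of each at the bottom. Since $H$ can be very large, this may take many rounds.

## 5 Finite Populations and Multi-dimensional Features

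With finitely many individuals, a policy can react to realized outcomes. This gains little, whatever the horizon and the number of scores. Proofs are in Appendix C.

**Theorem 8.** *A pool has $n$ individuals with independent transitions, and exactly $K$ are selected in each round, where $1\le K<n$. Suppose $u$ takes values in an interval of length $R$. Selecting the $K$ highest scores earns within $\frac12RT\sqrt K$ of the best adaptive policy in expectation. The loss per selection is thus at most $R/(2\sqrt K)$.*

Feature vectors are only partially ordered. An optimal policy can still respect that order.

**Theorem 9.** *Let $X$ be a finite partially ordered set. In place of Assumption 1, suppose $u$ is nondecreasing and $Pf$ is nondecreasing whenever $f$ is. For any prescribed rates, some optimal policy satisfies $a_t(y)=D_t(y)$ whenever $y>x$ and $a_t(x)>0$.*

## 6 Discussion and Future Work

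Under rate-based constraints, long-term fair selection splits into two decisions. Dividing seats among groups and rounds may require planning. Choosing whom to select within a group does not.

This qualifies the view that harm in selection systems comes from short-sightedness. With fixed quotas, a far-sighted decision-maker can do no better than a myopic one. In the setting of Theorem 7, a much better population is available at vanishing cost per round, yet no horizon makes the decision-maker choose it.

Several cases remain open. We do not characterize optimal policies for equality of opportunity, or for two-sided mean constraints in every round. For true means with a ceiling, we treat only unit upward steps without capacity, and Remark 2 shows that a capacity changes the answer. Finally, our proofs use that rejection leaves a score unchanged. It would be useful to know which forms of decay or recourse preserve Theorem 1.

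## A Omitted Details from Section 3

**Lemma 1.** *Suppose $\nu\preceq\nu'$. Then $\nu\cdot f\le\nu'\cdot f$ for every nondecreasing $f\ge0$. If $|\nu|=|\nu'|$, this holds for every nondecreasing $f$. In either case, $\nu P\preceq\nu'P$.*

*Proof.* Choose $x_0\in X$ at or below both supports. Summation by parts gives

$$\nu\cdot f=f(x_0)|\nu|+\sum_{\theta\in X,\ \theta>x_0}\big(f(\theta)-f(\theta-1)\big)\,\nu[\theta]. \tag{3}$$

This proves the first two claims. For the third, take $f(x)=P(x,\cdot)[\theta]$. ∎

### A.1 Proof of Theorem 1

We allow turnover, so $\sigma=1$ is the basic model. Define $J_1=D_1$ and $J_{t+1}=\sigma J_t+(1-\sigma)N_{t+1}$. These measures do not depend on the policy. For any policy, set $y_0=0$ and $y_t=\sigma y_{t-1}+a_t$. Induction on $t$ gives

$$D_t=J_t+\sigma y_{t-1}P-\sigma y_{t-1}.$$

Since $a_t[\theta]\le\min\{\beta_t,D_t[\theta]\}$, adding $\sigma y_{t-1}[\theta]$ yields

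$$y_t[\theta]\le\min\big\{\sigma y_{t-1}[\theta]+\beta_t,\;\;J_t[\theta]+\sigma(y_{t-1}P)[\theta]\big\}.$$

The top-down policy attains equality for every $\theta$. By Lemma 1, the right side is nondecreasing in $y_{t-1}$ with respect to $\preceq$. Hence $y_t\preceq y^*_t$ for all $t$, by induction. Finally,

$$z_t=y_t+(1-\sigma)\sum_{s<t}y_s,$$

so $z_t\preceq z^*_t$.

For the converse, suppose $x<y$ and $P(x,\cdot)[\theta]>P(y,\cdot)[\theta]$. Take $\sigma=1$, $D_1=\frac12(\delta_x+\delta_y)$ and rates $(\frac12,1)$. Then $z_2=a_1+D_2=D_1+a_1P$. Choosing $a_1=\frac12\delta_x$ gives a larger $z_2[\theta]$ than the top-down choice $\frac12\delta_y$. ∎

### A.2 Proof of Theorem 2

The rates are unchanged, so they remain allowed and $|z_{g,t}|=|z^*_{g,t}|$. Theorem 1 and Lemma 1 give $z_{g,t}\cdot f\le z^*_{g,t}\cdot f$ for every nondecreasing $f$. All floors are therefore preserved. With $\gamma_{T+1}=0$, the utility from a group is

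$$\sum_t\gamma_t\,a_t\cdot u=\sum_t(\gamma_t-\gamma_{t+1})\,z_t\cdot u,$$

and no term decreases. ∎

### A.3 Proof of Theorem 3

Fix a group. Eliminating $p$ from the formulas for $u$ and $\Delta$ gives

$$u=c\Delta-b,\qquad c=\frac{U^+-U^-}{C^+-C^-},\qquad b=\frac{U^+C^--U^-C^+}{C^+-C^-}. \tag{4}$$

Assumption 2 says that $b\ge0$. A policy with credited gain $G=z_T\cdot\Delta$ earns $cG-b|z_T|$. It therefore suffices to reproduce $G$ with no larger rates.

Let $\beta_t$ be the original rates, and suppose $G\ge0$. For $s\in[0,T]$, consider the top-down policy with rates

$$\beta_t\min\{1,(s-t+1)^+\}.$$

Its gain is continuous in $s$ and equals 0 at $s=0$. At $s=T$ its gain is at least $G$, by Theorem 1 and Lemma 1, because $\Delta$ is nondecreasing. So some $s$ gives gain exactly $G$.

Suppose instead that $G<0$. Monotonicity of $P$ is preserved when the order of the scores is reversed. Theorem 1, whose proof does not involve $u$, then shows that the bottom-up policy with rates $\beta_t$ has gain at most $G$. The same truncation gives gain exactly $G$.

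Finally, suppose the original policy is non-degrading. Then $G\ge0$, and $z_T$ is supported on the upward closed set $S=\{\Delta\ge0\}$. Since $z_T\preceq z^*_T$ and their masses agree, $z^*_T$ is also supported on $S$. Truncation only removes selections, so the new policy is non-degrading. ∎

### A.4 Proof of Theorem 4

Fix a group and let $S=\{\Delta\ge0\}$. On $S$, the true expected score change $\widetilde\Delta$ equals $\Delta$ below $M$ and equals 0 at $M$. For a non-degrading policy $\pi$, write $V(\pi)=z_T\cdot u$ and $G(\pi)=z_T\cdot\widetilde\Delta$.

**Step 1: thresholds maximize $V+\ell G$ for every real $\ell$.** Let $\rho=u+\ell\widetilde\Delta$. By (4), $\rho=(c+\ell)\Delta-b$ on $S\setminus\{M\}$. This is nondecreasing if $c+\ell\ge0$, and nonpositive otherwise. Also $\rho(M)=U^+\ge0$. So there is $x_0\in S$ such that $\rho\le0$ on the part of $S$ below $x_0$, and $\rho\ge0$ from $x_0$ upward.

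Set $v_0=0$. For $s\ge1$, set $v_s=\max\{0,\rho+Pv_{s-1}\}$ on $S$ and $v_s=0$ elsewhere. These functions are nonnegative and nondecreasing in $s$. Hence $v_s=\max\{v_{s-1},\rho+Pv_{s-1}\}$ on $S$, so $v_s$ is the optimal value with $s$ rounds left. An optimal rule selects $x$ exactly when $x\ge x_0$ or $v_s(x)>0$.

This rule is a threshold. Suppose $y<x<x_0$ and $v_s(x)=0$. Since $C^+=1$, an individual starting at $y$ yields only nonpositive rewards until she visits $x$. Her remaining value there is at most $v_s(x)=0$. Hence $v_s(y)=0$.

We have obtained a deterministic threshold policy $\pi^\ell$ that is optimal from every score and round.

**Step 2: matching the mean.** Let $G_0$ be the gain of the given policy. Let $\pi^0$ maximize $V$ among non-degrading policies with $G=G_0$. This is a linear program in $(a_t)$, so for some $\lambda$ the policy $\pi^0$ maximizes $V+\lambda G$ among all non-degrading policies.

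There are finitely many deterministic threshold policies. Thus one of them, $\pi^+$, equals $\pi^\ell$ along a sequence $\ell\downarrow\lambda$. Adding the optimality inequalities of $\pi^+$ at $\ell$ and of $\pi^0$ at $\lambda$ gives

$$(\ell-\lambda)\big(G(\pi^+)-G_0\big)\ge0.$$

So $G(\pi^+)\ge G_0$. A sequence $\ell\uparrow\lambda$ similarly gives $\pi^-$ with $G(\pi^-)\le G_0$. By continuity, both policies are optimal at $\lambda$ from every score and round.

Slide each round's threshold continuously from that of $\pi^-$ to that of $\pi^+$, randomizing at the threshold. At each score and round, an intermediate policy uses only actions taken there by $\pi^-$ or $\pi^+$. It is therefore non-degrading and optimal at $\lambda$. Some intermediate policy has gain $G_0$, and its utility is then $V(\pi^0)$. ∎

## B Omitted Details from Section 4

### B.1 Proof of Corollary 1

If a pool contains several groups, the weighted average of their selections is a policy for the pool. The first claim now follows from Theorem 2. For the second, Theorem 1 and Lemma 1 give

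$$z_t\cdot u\le z_t\cdot u^+\le z_t^*\cdot u^+=z_t^*\cdot u$$

for every $t$. Sum these inequalities with weights $\gamma_t-\gamma_{t+1}$. ∎

### B.2 Proof of Theorem 5

Let $v_s$ be the optimal value of one individual over $s$ rounds without a capacity. Then $v_0=0$ and

$$v_{s+1}=v_s+(u+Pv_s-v_s)^+.$$

The functions $u+Pv_s-v_s$ satisfy the recursion defining $r_s$, so they equal $r_s$. In particular, selecting exactly $E_{T-t}$ in round $t$ is optimal without a capacity. The recursion shows inductively that $r_s$ is nondecreasing, and that $r_s(x)\ge0$ implies $r_{s+1}(x)\ge0$. This proves the claims about the sets $E_s$.

Mark the proposed policy with a star. Let $m$ be the first round with $D^*_m(E_{T-m})\le\beta$, or $m=T+1$ if there is none. Before round $m$, the policy is top-down with rate $\beta$. From round $m$ on, the capacity never binds, because rejected individuals stay outside the shrinking sets $E_{T-t}$.

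Put $s=T-m+1$. By (1), every feasible policy earns at most

$$z_{m-1}\cdot u+D_m\cdot v_s=D_1\cdot v_s+z_{m-1}\cdot r_s,$$

and the proposed policy attains its own bound. If $m=1$, we are done.

Otherwise, let $q_t$ be the highest score with positive rejected mass in round $t<m$. The rejected mass $1-\beta$ stays at or below $q_t$, so $q_t$ is nonincreasing. By the choice of $m$, we have $q_{m-1}\in E_s$. Every score selected before round $m$ is at least $q_{m-1}$, so $z^*_{m-1}$ is supported on $E_s$. Theorem 1 now gives

$$z_{m-1}\cdot r_s\le z_{m-1}\cdot r_s^+\le z^*_{m-1}\cdot r_s^+=z^*_{m-1}\cdot r_s.\qquad∎$$

### B.3 Proof of Theorem 6

Let $z^*_t$ and $z^*_{g,t}$ be the top-down cumulative selections with rates $\beta_t$, starting from $D$ and $D_{g,1}$ respectively. Both satisfy (2) with equality. Since $\kappa_g\le1$ and $\kappa_gD\preceq D_{g,1}$, induction and Lemma 1 give $\kappa_gz^*_t\preceq z^*_{g,t}$. As $u\ge0$,

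$$\mathrm{FairOPT}=\sum_gw_g\,z^*_{g,T}\cdot u\;\ge\;\sum_gw_g\kappa_g\,\mathrm{OPT}.$$

If $D_{B,1}\preceq D_{A,1}$, then $\kappa_A=1$. For tightness, choose $\theta\in X$ attaining $\kappa_B$, and set $\beta=D[\theta]$. For an integer $m\ge2$, let $p=1$ at scores $x\ge\theta$ and $p=1/m$ below. Take

$$U^+=1,\qquad U^-=-\tfrac1{m-1},\qquad C^+=m-1,\qquad C^-=-1.$$

Then $u(x)=\mathbf 1\{x\ge\theta\}$. Scores at or above $\theta$ never fall, so $\mathrm{OPT}=\beta T$. The mass of $B$ at or above $\theta$ never exceeds $\kappa_B\beta+T/m$. Hence

$$\mathrm{FairOPT}\le T\big(w_A\beta+w_B\kappa_B\beta+T/m\big).$$

Letting $m\to\infty$ completes the proof. ∎

### B.4 Proof of Proposition 1

**Step 1: saving seats for later does not help.** For the top-down policy with constant rate $\beta$, put $Q_t(\theta)=D_1[\theta]+(z^*_{t-1}P)[\theta]$. Then $Q_t\le Q_{t-1}+\beta$. Equality in (2) therefore gives, by induction,

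$$z^*_t[\theta]=\min\{\beta t,\;Q_t(\theta)\}.$$

Any policy with $|z_t|\le\beta t$ for all $t$ satisfies

$$z_t[\theta]\le\min\{\beta t,\;D_1[\theta]+(z_{t-1}P)[\theta]\}.$$

Another induction gives $z_t\preceq z_t^*$.

**Step 2: the blind policy has $|z_{B,t}|\le\beta t$.** Couple a random member of $A$ with a random member of $B$ so that, for every $k$, the former has the weakly higher score after $k$ selections. This is possible because $D_{B,1}\preceq D_{A,1}$ and $P$ is monotone. In each round, use a common uniform variable for their randomization at the threshold.

Whenever the two have been selected equally often, selecting the member of $B$ implies selecting the member of $A$. So the member of $B$ is never selected more often in total. Taking expectations gives $|z_{B,t}|\le|z_{A,t}|$. The weighted average of these two numbers is $\beta t$, so Step 1 applies to $B$. ∎

### B.5 Proof of Theorem 7

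Since $u$ is strictly increasing, Theorem 1 and (3) force every optimal policy to have $z_T=z^*_T$. By (1), all optimal policies then have the same final distribution. It suffices to analyze the top-down policy.

**Part 1.** Suppose $D_t(0)<1-\beta$ for all $t\le T+1$. Then score 0 is never selected. Since $PH=H-1$ away from 0,

$$D_{T+1}\cdot H=D_1\cdot H-\beta T\le0.$$

This forces $D_{T+1}=\delta_0$, a contradiction. So $D_t(0)\ge1-\beta$ for some $t\le T+1$. From then on, the rejected measure is exactly $(1-\beta)\delta_0$.

**Part 2.** After that time, $a_{t+1}=a_tP$. The chain has one recurrent class, which is aperiodic because $P(0,0)>0$. Hence $a_t\to\beta\varpi$.

In any steady state $(D,a)$ with rate $\beta$, equation (1) gives $aP=a$, so $a=\beta\varpi$. The remainder $D-a$ is a nonnegative measure of mass $1-\beta$. Thus $(1-\beta)\delta_0+\beta\varpi\preceq D$.

**Part 3.** The lottery evolves by the kernel $(1-\beta)I+\beta P$, so $D_t\to\varpi$. Since $\varpi$ is the unique stationary distribution, the equation $h-Ph=u-\varpi\cdot u$ has a solution $h$. By (1), every policy with rate $\beta$ earns

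$$z_T\cdot u=\beta T\,(\varpi\cdot u)+D_1\cdot h-D_{T+1}\cdot h.$$

Any two such policies differ by at most $\max h-\min h$. ∎

## C Omitted Details from Section 5

### C.1 Proof of Theorem 8

Shift $u$ into $[0,R]$, and put $\beta=K/n$. Sample in advance the score $x_i(k)$ of individual $i$ after $k$ selections. Define *refined scores* $y_i(k)=x_i(k)+\omega_{i,k}$, with independent uniform labels $\omega_{i,k}\in[0,1)$. These are almost surely distinct. We run two processes on the same samples.

**The myopic process** selects the $K$ highest refined scores. Tie-breaking does not affect the law of the multiset of scores, so this process has the expected utility of the stated policy. It selects exactly those above $\hat q_t$, the highest rejected refined score. Rejected individuals do not move, so $\hat q_t$ is nonincreasing.

**The reference process** selects those above a deterministic cutoff $q_t$. Recursively, let $q_t$ be the least value for which the expected number selected is $K$. It exists because refined scores have no atoms. Rejected individuals do not move, so $q_t$ is also nonincreasing.

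The reference process selects a number $\widetilde K_t$ that is a sum of independent indicators with mean $K$. Hence

$$\mathbb E(\widetilde K_t-K)^+=\tfrac12\mathbb E|\widetilde K_t-K|\le\tfrac12\sqrt K. \tag{5}$$

Divided by $n$, its expected selections form the top-down policy with rate $\beta$ for the initial empirical distribution. The expected selections of any adaptive policy likewise form a policy with rate $\beta$. By Theorem 1, the reference process earns at least the adaptive optimum in expectation.

**Comparing the processes.** Let $m_i(k)=\min_{j\le k}y_i(j)$. In either process, each earlier refined score of an individual exceeded an earlier cutoff, and hence exceeds the current one. So an individual with $k$ past selections is selected exactly when $m_i(k)$ exceeds the current cutoff.

Let $n_i$ and $\tilde n_i$ count her selections so far in the myopic and reference processes. Put $L=\sum_i(\tilde n_i-n_i)^+$, and consider round $t$.

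- Suppose $\hat q_t\le q_t$. If $\tilde n_i\ge n_i$ and the reference process selects $i$, then $m_i(n_i)\ge m_i(\tilde n_i)>q_t\ge\hat q_t$. So the myopic process selects $i$ too. If $\tilde n_i<n_i$, her term stays zero. Thus $L$ does not increase.
- Suppose $\hat q_t>q_t$. By the symmetric argument, $\sum_i(n_i-\tilde n_i)^+$ does not increase. Since $L$ equals this sum plus $\sum_i(\tilde n_i-n_i)$, it increases by at most $\widetilde K_t-K$.

At the end, $L\le\sum_t(\widetilde K_t-K)^+$. Crediting each selection with $u(x_i(k))$, the reference process earns at most $RL$ more than the myopic one. Taking expectations and using (5) proves the theorem. ∎

### C.2 Proof of Theorem 9

For $\varepsilon\in(0,1)$, put $\gamma=1-\varepsilon$ and $\tilde u(x)=u(x)+\varepsilon\,|\{y:y<x\}|$. This function is strictly increasing. Consider the linear program that maximizes $\sum_t\gamma^t\,a_t\cdot\tilde u$ at the prescribed rates. By duality, there are prices $\lambda_t$ such that an optimal solution maximizes $\sum_t\gamma^t\,a_t\cdot(\tilde u-\lambda_t)$ among all policies.

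The Bellman equations for the priced problem are

$$v_{T+1}=0,\qquad r_t=\tilde u+\gamma(P-I)v_{t+1},\qquad v_t=\gamma v_{t+1}+(r_t-\lambda_t)^+.$$

They give $r_T=\tilde u$ and

$$r_{t-1}=(1-\gamma)\tilde u+\gamma\min(r_t,\lambda_t)+\gamma P\big((r_t-\lambda_t)^+\big).$$

By backward induction, every $r_t$ is strictly increasing.

A maximizer selects all mass where $r_t>\lambda_t$ and none where $r_t<\lambda_t$. If $a_t(x)>0$ and $y>x$, then $r_t(y)>r_t(x)\ge\lambda_t$, so $a_t(y)=D_t(y)$. Thus

$$a_t(x)\big(D_t(y)-a_t(y)\big)=0\qquad\text{for all }t\text{ and all }y>x.$$

This condition is closed, and the policies with the prescribed rates form a compact set. Any limit point of the optimal solutions as $\varepsilon\to0$ satisfies the condition and is optimal for the original objective. ∎
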